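# ALMOST SURE MINIMAX ESTIMATES OF REGRESSION QUANTILES AND THE EXACT PRICE OF ADAPTATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y=\theta(X)+\varepsilon$, where $X$ has a positive continuous density near $0\in R^d$, and $\varepsilon$ is independent of $X$ with density $f$ and $\alpha$th quantile zero. A derivative of $\theta$ of order $m$ is to be estimated at $0$, where $\theta$ has smoothness $p>m$. Put $r=(p-m)/(2p+d)$. For known $f$ with Lipschitz logarithm, we show that the best rate that any estimate can achieve almost surely, for every $\theta$ in the class, is $(\log\log n/n)^r$, and we find the best constant. Suppose that $p$ is only known to lie in a set $\mathcal P$ whose closure is compact in $(m,\infty)$ and contains no integer below its maximum. Then the rate is unchanged, and the constant is multiplied by exactly $(1+\dim\mathcal P)^r$, where $\dim$ is packing dimension. For a known class, requiring also the uniform rate $n^{-r}$ in probability multiplies the constant by exactly $2^{1-2r}$. For unknown $f$, positive and continuous at $0$, the adaptive upper bound holds with $f(0)^2/\{\alpha(1-\alpha)\}$ in place of the Fisher information.

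*AMS subject classifications.* Primary 62G08, 62C20; secondary 60F15, 28A80.

*Key words and phrases.* Regression quantiles, almost sure rates of convergence, adaptive estimation, optimal recovery, packing dimension.

## 1. Introduction

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of a pair satisfying
$$Y=\theta(X)+\varepsilon,$$
where $X\in R^d$, and the error $\varepsilon$ is independent of $X$ and has $\alpha$th quantile $0$, $0<\alpha<1$. Chaudhuri (1991) estimated a derivative $T(\theta)$ of order $m$ at the origin by fitting a polynomial on a small cube under the loss $H_\alpha(t)=|t|+(2\alpha-1)t$. For a class $\Theta(c,p)$ of functions of smoothness $p$ at the origin he proved two bounds. His Theorem 3.4 states that
$$\lim_{A\to\infty}\limsup_n\sup_{\theta\in\Theta(c,p)}P_\theta\{|\hat T_n-T(\theta)|>An^{-r}\}=0,\qquad r=\frac{p-m}{2p+d}.\tag{1.1}$$
His Theorem 3.2 states that the error is almost surely $O(n^{-r}\sqrt{\log n})$. The first bound is optimal by Stone (1980). The second has no matching lower bound, and this suggests a question. *How small can the error of an arbitrary estimate eventually be, along almost every sample path and for every $\theta$ in the class, and what changes if $p$ is unknown?*

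Almost sure behavior has been studied for particular estimates. Hall (1981) and Härdle (1984) proved laws of the iterated logarithm for kernel estimates, and balancing such a law against the bias gives the order $(\log\log n/n)^r$. Kong, Linton and Xia (2010) and Guerre and Sabbah (2012) made Chaudhuri's Bahadur representation uniform. Iterated logarithm lower bounds over all procedures go back to Farrell (1964). Kirichenko and Grünwald (2020), Duchi and Haque (2024) and Cheng and Zhang (2026) give recent ones, for targets estimable at the parametric rate. Exact nonparametric constants are known for the uniform norm [Korostelev (1993), Donoho (1994)] and for large deviation risk [Korostelev (1996)]. Those lower bounds let the unfavorable function change with $n$. An almost sure statement concerns one fixed function, and fixed functions can behave quite differently [Brown, Low and Zhao (1997)].

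When $p$ is unknown, the risk at a point must lose a power of $\log n$ [Lepskii (1990), Brown and Low (1996)]. Lepski and Spokoiny (1997) found the constant, and Spokoiny, Wang and Härdle (2013) developed adaptive local quantile estimates. Cai and Low (2006) showed that this loss need not occur when error is measured in probability. In adaptive testing the loss is a power of $\log\log n$ [Spokoiny (1996)]. We know of no earlier determination of the almost sure minimax constant at a point, with or without adaptation.

We determine both, under the conditions of Section 3. The optimal rate is $(\log\log n/n)^r$, with the constant of a deterministic optimal recovery problem. Ignorance of $c$ costs nothing. Ignorance of $p$ costs nothing in the rate. For the sets $\mathcal P$ of candidate values described in Section 2, it multiplies the constant by $(1+\dim\mathcal P)^r$. Thus adaptation is free over a countable set, costs $2^r$ over an interval and costs an intermediate amount over a Cantor set. We also show that Chaudhuri's two criteria conflict: no estimate satisfying (1.1) has the best almost sure constant.

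## 2. Description of the estimates

Write $[v]$ for the order of a multi-index $v$. Fix $u$ with $[u]=m$ and let $T(\theta)=D^u\theta(0)$. Each $p>m$ has the form $k+\gamma$ with $k=k(p)$ an integer and $0<\gamma\le1$. For a $C^k$ function $g$, put
$$|g|_p=\sup\{|x|^{-\gamma}|D^vg(x)-D^vg(0)|:\ [v]=k,\ x\ne0\},$$
with $x$ ranging over the domain under consideration. Fix an open neighborhood $V$ of $0$. Let $\Theta(c,p)$ consist of the measurable $\theta$ that are $C^k$ on $V$ with $|\theta|_p\le c$ there. This is Chaudhuri's class $\Theta(c,k,\gamma)$. Define
$$\kappa(p)=\sup\Big\{T(g):\ g\in C^k(R^d),\ |g|_p\le1,\ \int g^2\le1\Big\},$$
a finite positive number. Put
$$b(p)=\frac1{2p+d},\qquad \tau(p)=\frac{1-2r}{2r}=\frac{m+d/2}{p-m},$$
and define $\beta(p)$ by $(1+\tau)(\beta/\tau)^{1-2r}=\kappa$. For $c,\nu>0$,
$$\min_{\delta>0}\{c\beta(p)\delta^{p-m}+\nu\delta^{-m-d/2}\}=\kappa(p)c^{1-2r}\nu^{2r},\tag{2.1}$$
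and at the minimum the first term is $\tau$ times the second.

A *kernel of order $k$* is a bounded measurable function $K$ on a ball centered at $0$, extended by zero, with $\int K^2=1$ and $\int KP=T(P)$ for all polynomials $P$ of degree at most $k$. Let $\beta(K,p)$ be the supremum of $|\int Kg-T(g)|$ over $g$ with $|g|_p\le1$ on that ball. Put $K_\delta(x)=\delta^{-m-d}K(x/\delta)$. By scaling, for $\theta\in\Theta(c,p)$ and small $\delta$,
$$\Big|\int K_\delta\theta-T(\theta)\Big|\le c\beta(K,p)\delta^{p-m}.\tag{2.2}$$

The upper box dimension of a bounded set $E\subset R$ is $\limsup_{e\to0}\log N(e)/\log(1/e)$, where $N(e)$ is the least number of intervals of length $e$ that cover $E$. The *packing dimension* $\dim\mathcal P$ is the infimum, over countable covers of $\mathcal P$ by bounded sets, of the supremum of their upper box dimensions [Tricot (1982)]. Call a nonempty set $\mathcal P$ *regular* if its closure $\bar{\mathcal P}$ is compact in $(m,\infty)$ and contains no integer other than possibly its maximum. Single points are regular, and so are the intervals $[k+\gamma_0,k+1]$ with $k\ge m$ and $0<\gamma_0<1$.

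*Construction of $\hat T_n$.* Fix a regular $\mathcal P$ and a tolerance $0<\eta<1/2$. Let $\omega=\dim\mathcal P$, $\bar k=k(\sup\mathcal P)$ and $n_j=\lceil e^{\eta j}\rceil$. At stage $j$ we compute an estimate from the first $n_j$ observations and use it for $n_j\le n<n_{j+1}$. Whenever the recipe is undefined, the estimate is $0$. Let $w$ and $f$ be the densities of $X$ and $\varepsilon$, and put
$$\sigma^2=\frac{\alpha(1-\alpha)}{w(0)f(0)^2}.$$

*Step 1: kernels.* By Fact 6.2, there are $\zeta>0$ and kernels $K^q$ of order $k(q)$, $q\in\bar{\mathcal P}$, only finitely many of them distinct, such that
$$\beta(K^q,p)\le(1+\eta)\beta(p)\qquad\text{for }p,q\in\bar{\mathcal P},\ |p-q|\le\zeta.\tag{2.3}$$
We take $\zeta$ smaller than the distance from $\bar{\mathcal P}$ to $\{0,\dots,\bar k\}$. Let $[-R,R]^d$ contain all the supports, and put $C_\delta=[-R\delta,R\delta]^d$.

*Step 2: local fits.* Let $\tilde P_{j,\delta}$ be Chaudhuri's fit of degree $\bar k$ on $C_\delta$ from the first $\lfloor\eta n_j\rfloor$ observations. It minimizes $\sum H_\alpha(Y_i-P(X_i))$ over those observations with $X_i\in C_\delta$; ties are broken measurably. The remaining $n_j'=n_j-\lfloor\eta n_j\rfloor$ observations are used as follows.

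With $\delta_0=n_j^{-1/(2d)}$, let $\hat w_j$ be the proportion of them in $C_{\delta_0}$, divided by its volume. Let $\hat f_j$ be $j/2$ times the proportion, among those in $C_{\delta_0}$, with $|Y_i-\tilde P_{j,\delta_0}(X_i)|\le1/j$. Substituting these in $\sigma$ gives $\hat\sigma_j$. Summing over the remaining observations, set
$$U_j(K,\delta)=\int K_\delta\tilde P_{j,\delta}+\frac1{n_j'\hat w_j\hat f_j}\sum_iK_\delta(X_i)\big[\alpha-I\{Y_i\le\tilde P_{j,\delta}(X_i)\}\big].$$

*Step 3: candidate bandwidths.* Cut the stages into *epochs* at the points $\lceil e^{\sqrt l}\rceil$, $l\ge1$. An epoch starting at $J$ has length $O(J/\log J)$, and $O(\log^2J)$ epochs precede it.

Write $\mathcal P=\bigcup_i\mathcal P_i$, where each $\mathcal P_i$ has upper box dimension less than $\omega+\eta$. Let $\mathcal P^J$ be the union of those $\mathcal P_i$, $i\le\log J$, that can be covered by at most $J^{\omega+\eta}$ intervals of length $1/J$. Each $p\in\mathcal P$ belongs to $\mathcal P^J$ for all large $J$. Throughout the epoch use the index set
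$$\mathcal B=\{b\in J^{-1}\mathbb Z:\ |b-b(q)|\le J^{-1}\log J\text{ for some }q\in\mathcal P^J\}.$$
For large $J$ it has at most $J^{\omega+2\eta}$ elements. Attach to each $b$ one such $q=q_b$ and the kernel $K^{(b)}=K^{q_b}$. Put
$$\delta_j(b)=e^{-\eta jb},\qquad \nu_j=\sigma\Big\{\frac{2(1+\omega+4\eta)\log j}{n_j'}\Big\}^{1/2},\qquad s_j(b)=\nu_j\delta_j(b)^{-m-d/2}.$$
A hat on $s$ means that $\sigma$ is replaced by its current estimate. Abbreviate $U_j(b)=U_j(K^{(b)},\delta_j(b))$.

*Step 4: checking past biases.* At stage $j$, *reject* $b$ if, for some $i$ with $J\le i\le j-\log^2j$,
$$\big|U_j(K^{(b)},\delta_i(b))-U_j(K^{(b)},\delta_i(b)/j)\big|>(1+2\eta)\tau(q_b)\hat s_i(b).\tag{2.4}$$
The left side uses the present, much larger sample to measure the bias that index $b$ had at stage $i$. Let $\mathcal B_j$ consist of the indices in $\mathcal B$ that exceed every rejected index.

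*Step 5: successive projections.* Start from $U_j(\min\mathcal B_j)$. Go through the other $b\in\mathcal B_j$ in increasing order, each time replacing the current value by the nearest point of $[U_j(b)-\hat s_j(b),\,U_j(b)+\hat s_j(b)]$. The final value is $\hat T_n$.

## 3. Main theorems

We use the following conditions.

**CONDITION 3.1.** On $V$, the law of $X$ has a positive density $w$ that is continuous at $0$.

**CONDITION 3.2.** The error density $f$ is positive and continuous at $0$.

**CONDITION 3.3.** The error density $f$ is positive on the whole line, and $\log f$ is Lipschitz.

Under Condition 3.3 put $\psi=-f'/f$, $I(f)=E\psi(\varepsilon)^2$ and
$$\sigma_0^2=\frac1{w(0)I(f)}.$$
Then $\sigma_0\le\sigma$, with equality for the asymmetric Laplace densities $f(e)\propto\exp\{-aH_\alpha(e)\}$, $a>0$. The *score version* of $\hat T_n$, for known $f$, uses $\psi(Y_i-\tilde P_{j,\delta}(X_i))$ for the bracket in $U_j$, $I(f)$ for $\hat f_j$, and $\sigma_0$ for $\sigma$.

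An *estimate* is any sequence of measurable functions of the first $n$ observations. Put
$$\rho_n(c,p)=\kappa(p)c^{1-2r}\Big(\frac{2\log\log n}{n}\Big)^r.$$
An estimate *attains level $\lambda$ on $\Theta(c,p)$* if, for every $\theta\in\Theta(c,p)$,
$$\limsup_{n\to\infty}\frac{|\hat T_n-T(\theta)|}{\rho_n(c,p)}\le\lambda^r\qquad P_\theta\text{-almost surely}.$$
It *attains level $\lambda$ at $p$* if it does so on $\Theta(c,p)$ for every $c>0$.

**THEOREM 3.1.** *Let $\mathcal P$ be regular and $\Lambda>1+\dim\mathcal P$. For all sufficiently small $\eta$, depending only on $\mathcal P,\Lambda,d,m$, the estimate of Section 2 attains level $\Lambda\sigma^2$ at every $p\in\mathcal P$ whenever Conditions 3.1 and 3.2 hold. Under Conditions 3.1 and 3.3, its score version attains level $\Lambda\sigma_0^2$ at every $p\in\mathcal P$.*

In the remaining statements, Conditions 3.1 and 3.3 are assumed, and estimates may depend on $w$ and $f$.

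**THEOREM 3.2.** *For any $c>0$ and $p>m$, no estimate attains a level below $\sigma_0^2$ on $\Theta(c,p)$.*

**THEOREM 3.3.** *For any estimate and any $\lambda\ge\sigma_0^2$, the set of $p>m$ at which it attains level $\lambda$ has packing dimension at most $\lambda/\sigma_0^2-1$.*

Together these theorems give the exact price of adaptation.

**COROLLARY 3.1.** *For regular $\mathcal P$, the infimum of the levels that a single estimate can attain at every $p\in\mathcal P$ is*
$$(1+\dim\mathcal P)\,\sigma_0^2.$$
*Moreover, any estimate attains a level below $2\sigma_0^2$ only at a Lebesgue null set of values of $p$.*

The last theorem gives the price of (1.1).

**THEOREM 3.4.** *Fix $c>0$ and $p>m$. Among estimates satisfying (1.1), the infimum of the levels attained on $\Theta(c,p)$ is $2^{(1-2r)/r}\sigma_0^2$.*

## 4. Some auxiliary asymptotic results

Assume Conditions 3.1 and 3.2. Fix $p\in\mathcal P$, $c>0$ and $0<b_-<b_+<1/d$. The statements of this section are uniform over $\theta\in\Theta(c,p)$, over $n_j^{-b_+}\le\delta\le n_j^{-b_-}$ and over the kernels of Step 1. Put
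$$t=\delta^p+\{\log j/(n_j\delta^d)\}^{1/2},$$
which tends to $0$.

**PROPOSITION 4.1.** *For every $z>0$ there is $A$ such that*
$$P_\theta\Big\{\sup_{C_\delta}|\tilde P_{j,\delta}-\theta|>At\Big\}=O(j^{-z}).$$
*For all $z,\mu>0$, $P_\theta\{|\hat w_j-w(0)|+|\hat f_j-f(0)|>\mu\}=O(j^{-z})$.*

**PROOF.** We use convexity, as in Pollard (1991). On the polynomials $v$ of degree at most $\bar k$, normed by their supremum on $[-R,R]^d$, let
$$Q(v)=w(0)f(0)\int_{[-R,R]^d}v^2.$$
There are a finite set $\mathcal V$ and $\mu_0>0$ such that every finite convex function within $\mu_0$ of $Q$ on $\mathcal V$ has all its minimizers in the unit ball. Otherwise we could find convex functions converging to $Q$ on a dense set, each no larger at some point of the unit sphere than at $0$. Such convergence is uniform on compact sets [Rockafellar (1970), Theorem 10.8], which is a contradiction.

Let $\theta^*$ be the Taylor polynomial of $\theta$ of degree $k(p)$, so that $|\theta-\theta^*|=O(\delta^p)$ on $C_\delta$. With $a=At$ and $N=\lfloor\eta n_j\rfloor$, define the convex function
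$$\phi(v)=\frac1{N\delta^da^2}\sum_{i\le N,\ X_i\in C_\delta}\big[H_\alpha(Y_i-\theta^*(X_i)-av(X_i/\delta))-H_\alpha(Y_i-\theta^*(X_i))\big].$$
Since $E[H_\alpha(\varepsilon-s)-H_\alpha(\varepsilon)]=f(0)s^2+o(s^2)$, we have $E\phi(v)=Q(v)+O(1/A)+o(1)$ on $\mathcal V$. Each observation contributes to the sum a term of size $O(a)$, with second moment $O(\delta^da^2)$. Bernstein's inequality gives
$$P\{|\phi(v)-E\phi(v)|>\mu_0/2\}\le2\exp(-c_1N\delta^da^2)\le2\exp(-c_2A^2\log j),$$
with $c_1,c_2>0$ not depending on $A$. Taking $A$ large proves the first claim.

At $\delta=\delta_0$, $t$ is exponentially small in $j$, while $n_j\delta_0^d/j$ is exponentially large. The second claim therefore follows from the first and from Bernstein's inequality for the two counts, conditionally on the fit. □

**PROPOSITION 4.2.** *For all $z,\mu>0$,*
$$P_\theta\Big\{\Big|U_j(K,\delta)-\int K_\delta\theta\Big|>\sigma\delta^{-m-d/2}\Big(\frac{2z\log j}{n_j'}\Big)^{1/2}+\mu\delta^{p-m}\Big\}\le j^{-z+o(1)}.$$
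*Under Condition 3.3 the same holds for the score version, with $\sigma_0$ in place of $\sigma$.*

**PROOF.** Condition on the fit $\tilde P=\tilde P_{j,\delta}$. Outside an event of probability $O(j^{-z})$, it is within $At$ of $\theta$ on $C_\delta$. The summands in $U_j$ are then i.i.d. and of size $O(\delta^{-m-d})$. Their mean is
$$w(0)f(0)\int K_\delta(\theta-\tilde P)+o(\delta^{-m}t),$$
and their second moment is $\{1+o(1)\}w(0)\alpha(1-\alpha)\delta^{-2m-d}$.

Because $n_j\delta^d/\log j\to\infty$, Bernstein's inequality gives the stated exponent for the centered sum, with $w(0)f(0)$ in place of $\hat w_j\hat f_j$. On the resulting event the second term of $U_j$ is $O(\delta^{-m}t)$. By Proposition 4.1, restoring $\hat w_j\hat f_j$ changes it by an arbitrarily small multiple of $\delta^{-m}t$, outside an event of probability $O(j^{-z})$. Such errors are absorbed by $\mu\delta^{p-m}$ and an arbitrarily small change in $z$.

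For the score version, $\psi$ is bounded. Dominated convergence gives $E\psi(\varepsilon+s)=I(f)s+o(s)$ and $E\psi(\varepsilon+s)^2\to I(f)$ as $s\to0$, so the same computation applies. □

## 5. Discussion and remarks

1. For $m=k=0$, the extremal function defining $\kappa$ has the form $(a-|x|^p)_+$. With $v_d$ the volume of the unit ball,
$$\kappa(p)=\Big\{\frac{(d+p)(d+2p)}{2p^2v_d}\Big\}^{p/(2p+d)}.$$
For $d=p=1$, the best almost sure bound is therefore $(3c\sigma_0^2\log\log n/n)^{1/3}$. Under (1.1), the 3 becomes a 6.

2. Informally, the dimension enters as follows. At stage $j\asymp\log n$, about $j^{\omega}$ essentially different bandwidths are in use. If $\theta$ is smooth, only finitely many false alarms are allowed over all stages and bandwidths. This forces a threshold of $\{2(1+\omega)\log j\}^{1/2}$ standard errors, and a feature just below the threshold may be missed. One might expect a further loss when a missed feature coincides with extreme noise. Step 4 prevents this. A missed feature is detected soon afterwards, so harmful misses are confined to a sparse set of stages, along which the noise is negligible.

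3. Several tools are borrowed. The duality between extremal functions and kernels is that of optimal recovery [Donoho (1994)]. Step 5 is a variant of the methods of Lepskii (1990) and Goldenshluger and Nemirovski (1997). Averaging truncated likelihood ratios, as in Proposition 6.2, is standard in multiscale testing [Dümbgen and Spokoiny (2001)]. Cover (1973) used the iterated logarithm to decide eventually among countably many hypotheses. Packing dimension also governs the hitting of limsup random sets [Khoshnevisan, Peres and Xiao (2000)].

4. The optimal levels are infima, and we do not claim that they are attained. For unknown $f$, our bounds meet at the asymmetric Laplace densities, and differ by the factor $\sigma^2/\sigma_0^2$ in the level otherwise. We do not find the exact price when an integer lies below the maximum of $\bar{\mathcal P}$. The lower bounds still hold there, but the bias of a smoother function need not be negligible for the kernel of an integer class.

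## 6. Proofs of the theorems in Section 3

We begin with two analytic facts.

**FACT 6.1.** *For each $k\ge m$ there is a countable family $\mathcal G_k$ of compactly supported $C^\infty$ functions, each equal near $0$ to a polynomial of degree at most $k$, such that for every $p\in(k,k+1]$,*
$$\kappa(p)=\sup\{T(g):\ g\in\mathcal G_k,\ |g|_p<1,\ \|g\|_2<1\}.$$

**PROOF.** Let $\chi:R\to[0,1]$ be smooth, equal to 1 on $(-\infty,1/2]$ and to 0 on $[1,\infty)$. For large $S$ put $\chi_\pm(x)=\chi(\pm\log|x|/\log S)$. Their derivatives of order $i\ge1$ are $O(|x|^{-i}/\log S)$.

If $|g|_p\le1$ and $P$ is the Taylor polynomial of $g$, then $|D^v(g-P)(x)|\le C|x|^{p-[v]}$ for $[v]\le k$. By the Leibniz rule, $g_-=P+\chi_-(g-P)$ satisfies
$$|g_-|_p\le1+C/\log S,\qquad g_-=P\ \text{ on }|x|\le1/S,\qquad |g-g_-|\le CI\{|x|\le S^{-1/2}\},\tag{6.1}$$
with $C=C(k,d)$.

Next suppose that $g$ is defined on the ball of radius $S$, with $|g|_p\le1$ and $\|g\|_2\le1$ there. Equivalence of norms on the unit ball bounds the coefficients of $P$; in particular $\kappa(p)<\infty$. Hence $|D^vg(x)|\le C|x|^{p-[v]}$ for $|x|\ge1$. For $[v]=k$ and large $S$, also $|D^vg(0)|\le|x|^\gamma$ when $|x|\ge\sqrt S$. The Leibniz rule now gives
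$$|\chi_+g|_p\le1+C/\log S,\qquad\|\chi_+g\|_2\le1,\qquad T(\chi_+g)=T(g).\tag{6.2}$$

Apply both cutoffs to a nearly extremal $g$, mollify, and multiply by a constant slightly below 1. This proves the formula with all functions of the stated type in place of $\mathcal G_k$. Among the functions supported in $|x|\le S$ and equal to a polynomial of degree at most $k$ on $|x|\le1/S$, each of $T$, $\|\cdot\|_2$ and $|\cdot|_p$ is continuous in the $C^k$ norm. Take a countable $C^k$-dense subfamily for each integer $S$. □

**FACT 6.2.** *Kernels satisfying (2.3) exist.*

**PROOF.** Fix $p$. By (6.2), every $g$ on the ball of radius $S$ satisfies
$$|T(g)|\le(1+C/\log S)\,\kappa(p)\max(|g|_p,\|g\|_2).$$
Apply the Hahn–Banach theorem on the product of the spaces with these two seminorms. It gives $K_0\in L^2$ and a linear functional $\ell$ with
$$T(g)=\int K_0g+\ell(g),\qquad|\ell(g)|\le\beta_0|g|_p,\qquad\beta_0+\|K_0\|_2\le(1+C/\log S)\kappa(p).$$
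Thus $K_0$ reproduces $T$ on polynomials of degree at most $k$. Truncating $K_0$, and adding a small polynomial to restore its moments, makes it bounded at an arbitrarily small cost in $\beta_0+\|K_0\|_2$. Now dilate it to have $L^2$ norm 1. By (2.1), for large $S$ the resulting kernel satisfies $\beta(K,p)<(1+\eta)\beta(p)$.

This inequality persists for nearby $p'\in(k,k+1]$. Indeed, $|g|_{p'}$ is continuous in $p'$ for $g\in\mathcal G_k$, so $\kappa$ and $\beta(\cdot)$ are lower semicontinuous on $(k,k+1]$ by Fact 6.1. Applying (6.1) to a function with $|g|_{p'}\le1$ gives, for all large $S'$,
$$\beta(K,p')\le(1+C/\log S')(S')^{|p-p'|}\beta(K,p)+C\|K\|_\infty(S')^{-d/2}.$$
So $\beta(K,\cdot)$ is upper semicontinuous. Regularity makes $k(\cdot)$ locally constant on $\bar{\mathcal P}$. A finite subcover of $\bar{\mathcal P}$ and its Lebesgue number give (2.3). □

**PROOF OF THEOREM 3.1.** Fix $p\in\mathcal P$, $c>0$ and $\theta\in\Theta(c,p)$. Write $T=T(\theta)$ and $\tau=\tau(p)$. We treat the first version; the proof for the score version is identical. By Proposition 4.1, $\hat\sigma_j\to\sigma$ almost surely.

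*Step 1: the ideal index.* Put $h_j(b)=c\beta(p)\delta_j(b)^{p-m}$. For a constant $C_0>0$,
$$\frac{h_j(b)}{s_j(b)}=\frac{C_0+o(1)}{\sqrt{\log j}}\exp\{-\eta j(p+d/2)(b-b(p))\}.$$
In the epoch starting at $J$, let $b^*$ be the least point of $J^{-1}\mathbb Z$ at which $h_J/s_J\le\tau$. Then $|b^*-b(p)|=O(J^{-1}\log\log J)$. Since the epoch has length $O(J/\log J)$, throughout it we have
$$\tau e^{-\eta(p+d/2)}-o(1)\le h_j(b^*)/s_j(b^*)\le\tau+o(1).\tag{6.3}$$
Write $s_j^*=s_j(b^*)$. The product $h_j^{1-2r}s_j^{2r}$ equals $\{c\beta(p)\}^{1-2r}\nu_j^{2r}$ for every $b$. Hence (6.3) and the definition of $\beta(p)$ give
$$(1+\tau)s_j^*\le\{e^{\eta(m+d/2)}+o(1)\}\kappa(p)c^{1-2r}\nu_j^{2r}.\tag{6.4}$$

Let $W$ consist of $b^*$ and the $A$ preceding points of $J^{-1}\mathbb Z$, where $A$ is a fixed integer with $e^{-\eta A(m+d/2)}\le1/3$. Put $b_0=\min W$. For large $J$ we have $W\subset\mathcal B$ and $s_j(b_0)\le s_j^*/3$. Also $h_j(b)=O(s_j(b))$ uniformly in $b\ge b_0$.

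*Step 2: biases.* Consider $b\in\mathcal B$ with $b\ge b_0$. Then $q_b\le p+o(1)$. If $q_b\ge p-\zeta$, define
$$B_j(b)=\int K^{(b)}_{\delta_j(b)}\theta-T.$$
By (2.2) and (2.3), $|B_j(b)|\le(1+\eta)h_j(b)$.

If $q_b<p-\zeta$, the choice of $\zeta$ gives $\min\{p,k(q_b)+1\}\ge q_b+\zeta$. By Taylor's formula, the bias of $K^{(b)}$ at bandwidth $\delta$ is then $O(\delta^{q_b+\zeta-m})$. At $\delta\le\delta_j(b)$ this is at most $j^{O(1)}\delta_j(b)^\zeta s_j(b)=o(s_j(b))$. In this case define $B_j(b)=0$.

Put $H_j=(1+3\eta)\tau s_j^*$. By (6.3), for large $j$,
$$|B_j(b)|\le H_j\qquad\text{for all }b\ge b^*.\tag{6.5}$$

*Step 3: noise.* Apply Proposition 4.2 with $z=1+\omega+3\eta$ and small $\mu$, and sum over the at most $j^{\omega+2\eta}$ indices. By the Borel–Cantelli lemma, almost surely for large $j$,
$$|U_j(b)-T-B_j(b)|\le\hat s_j(b)\qquad\text{for all }b\in\mathcal B,\ b\ge b_0.\tag{6.6}$$

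Next apply the proposition with $z=4$ to the $O(j^2)$ statistics in (2.4). There $n_j/n_i$ exceeds every power of $j$, and the bias at bandwidth $\delta_i(b)/j$ is $o(s_i(b))$. Hence, almost surely and uniformly over $i$ and $b\ge b_0$, the left side of (2.4) equals
$$|B_i(b)|+o(s_i(b)).\tag{6.7}$$

For $b\ge b^*$ we have $|B_i(b)|\le\{1+\eta+o(1)\}\tau s_i(b)$ and $\tau(q_b)\ge\tau-o(1)$. So eventually no such $b$ is rejected, and $\mathcal B_j$ contains every index $b\ge b^*$.

*Step 4: a sparse set of stages.* For each epoch and each $b\in W$, let $i_b$ be the first stage of the epoch at which $|B_i(b)|>H_i$, if there is one. Let $\mathcal S$ consist of the stages $j$ that satisfy $i_b\le j<i_b+\log^2j$ for some $b\in W$ of their epoch.

The set $\mathcal S$ is *nonrandom* and has $O(\log^4j)$ elements below $j$. Thus $\sum_{j\in\mathcal S}j^{-z}<\infty$ for every $z>0$. Proposition 4.2, with $z$ and $\mu$ arbitrarily small, gives
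$$|U_j(b^*)-T-B_j(b^*)|=o(s_j^*)\qquad\text{almost surely along }\mathcal S.\tag{6.8}$$

Suppose instead that $j\notin\mathcal S$, $b\in W$ and $|B_j(b)|>H_j$. Then $i_b\le j-\log^2j$. Since $\tau(q_b)\to\tau$ and $s_i(b)\le s_i^*$, (6.7) shows that $b$ is rejected. Together with (6.5), this proves that, almost surely for large $j\notin\mathcal S$,
$$|B_j(b)|\le H_j\qquad\text{for all }b\in\mathcal B_j,\ b\ge b_0.\tag{6.9}$$

*Step 5: the projections.* By (6.6), the interval of an index $b\ge b_0$ contains $T+B_j(b)$. Projecting onto it moves the current value toward that point. So the new absolute error is at most the larger of the old one and $|B_j(b)|$.

If $j\in\mathcal S$, then after index $b^*$ the current value is within $\hat s_j(b^*)$ of $U_j(b^*)$. By (6.8), its error is at most $H_j+\{1+o(1)\}s_j^*$. By (6.5), later projections preserve this bound.

If $j\notin\mathcal S$, there are two cases.

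- If $\min\mathcal B_j\in W$, the starting error is at most $H_j+\{1+o(1)\}s_j^*$, by (6.6) and (6.9).
- Otherwise $\min\mathcal B_j<b_0$. After index $b_0$, the error is at most $H_j+2\hat s_j(b_0)\le H_j+s_j^*$.

In both cases (6.9) shows that later projections preserve the bound.

The final error is thus eventually at most $(1+3\eta)(1+\tau)s_j^*$. Use (6.4), together with $\log j\sim\log\log n$ and $n_j'\ge\{1-\eta-o(1)\}e^{-\eta}n$. We get
$$\limsup_n|\hat T_n-T|/\rho_n(c,p)\le(1+C\eta)\{(1+\omega)\sigma^2\}^r,$$
where $C$ depends only on $d$ and $m$. Since $r$ is bounded away from zero on $\mathcal P$, the theorem follows. □

From now on Conditions 3.1 and 3.3 hold. Let $L\to\infty$ and put $G=\lceil\exp(\log^2L)\rceil$.

**FACT 6.3.** *Consider two laws $P,P'$ of independent observations whose regression functions differ by $\Delta^{(l)}$ at the $l$th observation. Suppose that the supports of the $\Delta^{(l)}$ shrink to $0$ and their suprema tend to $0$, uniformly. Put $S=\sum_l\|\Delta^{(l)}\|_2^2$. Then the Kullback–Leibler divergence is $O(S)$. If $S\le2\lambda'\log L$ and $z>\lambda'/\sigma_0^2$, then $P'\{dP'/dP>L^z\}\to0$.*

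**PROOF.** The variable $\ell_s=\log f(\varepsilon+s)-\log f(\varepsilon)$ is $O(|s|)$, and $Ee^{\ell_s}=1$. Hence $E\ell_s^2\sim I(f)s^2$ and $-E\ell_s\sim I(f)s^2/2$. Under $P'$, the log likelihood ratio therefore has mean $\{1+o(1)\}S/(2\sigma_0^2)$ and variance $O(S)$. Apply Chebyshev's inequality. □

Fix $c$, $p$ and $g\in\mathcal G_k$ with $|g|_p<1$. Choose $R$ so that $g$ vanishes for $|x|\ge R$ and is a polynomial of degree at most $k$ for $|x|\le1/R$. A *chain* is a finite or infinite sum
$$\sum_la_lg(x/\delta_l),\qquad a_l,\delta_l\text{ rational},\quad|a_l|\le c\delta_l^p,\quad\delta_1\le1,\quad0<\delta_{l+1}\le\delta_l/Q.$$
We fix the integer $Q$ so large that every chain belongs to $\Theta(c,p)$. To see that this is possible, take $x\ne0$, and let $l$ be the first index with $\delta_l<R|x|$. For $[v]=k$, earlier terms contribute nothing to $D^v\theta(x)-D^v\theta(0)$. Term $l$ contributes at most $c|g|_p|x|^\gamma$. Later terms contribute at most $Cc|x|^\gamma\sum_{i\ge1}Q^{-i\gamma}$.

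The next proposition extracts a uniform bound from convergence at each fixed function.

**PROPOSITION 6.1.** *Suppose that $\hat T_n$ attains level $\lambda$ on $\Theta(c,p)$, and let $\lambda_1>\lambda$. There are a finite chain $\theta_0$ and an integer $N$ such that*
$$P_\theta\{|\hat T_n-T(\theta)|>\lambda_1^r\rho_n(c,p)\text{ for some }n\ge N\}\le1/4\tag{6.10}$$
*for every finite chain $\theta$ obtained by appending to $\theta_0$ terms with scales at most $1/N$.*

**PROOF.** Suppose not. We can then choose successively finite chains $\theta_i$, integers $N_i\le N_i'<N_{i+1}$ and numbers $\mu_i>0$, where $\theta_i$ extends $\theta_{i-1}$ at scales at most $1/N_i$ and
$$P_{\theta_i}\Big\{\max_{N_i\le n\le N_i'}\big(|\hat T_n-T(\theta_i)|-\lambda_1^r\rho_n(c,p)\big)>\mu_i\Big\}>1/4.$$
Take $N_{i+1}$ so large that any extension at scales at most $1/N_{i+1}$ changes $T$ by less than $\mu_i$, and changes the law of the first $N_i'$ observations by less than $1/8$ in total variation. This is possible because $p>m$ and the extension only affects $|x|\le R/N_{i+1}$.

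The limiting chain belongs to $\Theta(c,p)$. Under it, for every $i$, the error exceeds $\lambda_1^r\rho_n(c,p)$ for some $n\in[N_i,N_i']$ with probability at least $1/8$. So this happens infinitely often with probability at least $1/8$, a contradiction. □

**PROPOSITION 6.2.** *Fix a nonzero $g\in\mathcal G_k$ and $z>\lambda'/\sigma_0^2$. For each $L$ in a sequence tending to infinity, let there be a function $\theta$, and $M\ge L^z$ perturbations $\Delta_i=a_ig(\cdot/\delta_i)$ with sample sizes $n_i$. Assume that*

- *$\max_i(|a_i|+\delta_i)\to0$ and $n_i\|\Delta_i\|_2^2\le2\lambda'\log L$;*
- *any two indices differ by a factor of at least $G$ in $n_i$ or in $\delta_i$.*

*If events $A_i$, determined by the first $n_i$ observations, satisfy $P_{\theta+\Delta_i}(A_i)\ge3/4$, then $\liminf P_\theta(\bigcup_iA_i)\ge3/4$.*

**PROOF.** Let $Q_i$ be the law obtained from $P_\theta$ by adding $\Delta_i(X_l)$ to $Y_l$ only when
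$$n_i/G<l\le n_i\qquad\text{and}\qquad R\delta_i/G<|X_l|\le R\delta_i.$$
On the first $n_i$ observations, its divergence from $P_{\theta+\Delta_i}$ is $O(G^{-1}\log L)$ by Fact 6.3. Thus $Q_i(A_i)\ge3/4-o(1)$ uniformly.

For different $i$, the perturbed regions of $(l,X_l)$ are disjoint. Given the design, the ratios $Z_i=dQ_i/dP_\theta$ are therefore independent under $P_\theta$, with mean 1. Choose $z'$ with $\lambda'/\sigma_0^2<z'<z$ and put
$$\bar Z=M^{-1}\sum_iZ_iI\{Z_i\le L^{z'}\}.$$
Given the design, $\bar Z$ has mean at most 1 and variance at most $L^{z'}/M\to0$. With $A=\bigcup_iA_i$, it follows that
$$P_\theta(A)\ge E_\theta(\bar ZI_A)-o(1)\ge M^{-1}\sum_i\big[Q_i(A_i)-Q_i\{Z_i>L^{z'}\}\big]-o(1).$$
Fact 6.3 completes the proof. □

All three lower bounds use the same perturbations. Let $\mathcal N_L$ be the set of powers $n$ of $G$ with $L\le\log n\le2L$, so that $\#\mathcal N_L\sim L/\log^2L$. Take $\lambda'>0$ and $g\in\mathcal G_k$ with $|g|_p<1$ and $\|g\|_2<1$. For $n\in\mathcal N_L$, choose rationals $\delta$ and $a\le c\delta^p$ such that, uniformly in $n$ and $p$,
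$$a\sim c\delta^p,\qquad c\delta^{p+d/2}\sim(2\lambda'\log L/n)^{1/2}.$$
Put $\Delta_{n,p}=ag(\cdot/\delta)$. For large $L$,
$$n\|\Delta_{n,p}\|_2^2\le2\lambda'\log L,\qquad T(\Delta_{n,p})\sim\frac{T(g)}{\kappa(p)}(\lambda')^r\rho_n(c,p).\tag{6.11}$$
For fixed $p$ and large $L$, these perturbations may be appended, with arbitrary signs, to any given finite chain.

**PROOF OF THEOREM 3.2.** Suppose that level $\lambda<\sigma_0^2$ is attained. Choose $\lambda<\lambda_1<\lambda'<\sigma_0^2$. By Fact 6.1, choose $g$ as above with $T(g)(\lambda')^r>\kappa(p)\lambda_1^r$. Let $\theta_0$ and $N$ be given by Proposition 6.1.

List $\mathcal N_L$ as $n_1<\dots<n_M$, and put $n_0=0$ and $\Delta_i=\Delta_{n_i,p}$. Take independent uniform signs $\xi_i$, and set
$$\theta^i=\theta_0+\sum_{l\le i}\xi_l\Delta_l.$$
Let the data have regression function $\theta^M$. We have $T(\theta^M)-T(\theta^i)=o(\rho_{n_i}(c,p))$ uniformly. By (6.10) and (6.11), for large $L$, with probability at least $3/4$,
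$$\operatorname{sgn}\{\hat T_{n_i}-T(\theta^{i-1})\}=\xi_i\qquad\text{for all }i\le M.\tag{6.12}$$

Now change the model so that the observations numbered $n_{i-1}+1,\dots,n_i$ have regression function $\theta^i$. By Fact 6.3, the divergence between the two models is $O(MG^{-1}\log L)\to0$.

In the new model, condition on $\xi_1,\dots,\xi_{i-1}$ and the first $n_{i-1}$ observations. The sign $\xi_i$ is still uniform, and the next block has one of two laws $P_\pm$. Let $P_0$ be the law of that block under $\theta^{i-1}$, and fix $z$ with $\lambda'/\sigma_0^2<z<1$. By Fact 6.3, the conditional probability of a wrong sign is at least
$$\frac12\int\min(dP_+,dP_-)\ge\frac{L^{-z}}2P_0\Big\{\frac{dP_0}{dP_+}\le L^z,\ \frac{dP_0}{dP_-}\le L^z\Big\}\ge\frac{L^{-z}}4.$$
So (6.12) has probability at most $(1-L^{-z}/4)^M+o(1)$. This tends to $0$, a contradiction. □

**PROOF OF THEOREM 3.3.** Let $\mathcal P$ be the set in question, and suppose that $\dim\mathcal P>\lambda/\sigma_0^2-1$. Choose $\lambda<\lambda_1<\lambda'$ and $\omega'>0$ with
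$$\lambda'/\sigma_0^2<1+\omega'<1+\dim\mathcal P.$$
We work with $c=1$.

*Step 1: a subset with common constants.* To each $p\in\mathcal P$, other than a possible largest element, attach the following objects:

- the integer $k(p)$, a function $g\in\mathcal G_k$ with $|g|_p<1$ and $\|g\|_2<1$, and a rational $\mu>0$, such that $T(g)(\lambda')^r\ge(1+2\mu)\kappa(p)\lambda_1^r$;
- the integer $Q$, and the chain $\theta_0$ and integer $N$ of Proposition 6.1;
- rationals $m<p_-\le p\le p_+$, with $p_+$ smaller than some element of $\mathcal P$.

There are only countably many possibilities. By the definition of packing dimension, some subset $\mathcal P'$ on which all these objects agree has upper box dimension greater than $\omega'$.

Take $p_2\in\mathcal P$ with $p_2>p_+$. The function $\theta_0$ is $C^\infty$ with compact support, so it belongs to $\Theta(c_2,p_2)$ for some $c_2$. Fix $r'$ with $r(p_+)<r'<r(p_2)$, and let
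$$A_n=\{|\hat T_n-T(\theta_0)|>n^{-r'}\}.$$
Since the estimate attains level $\lambda$ at $p_2$,
$$P_{\theta_0}\Big(\bigcup_{n\ge e^L}A_n\Big)\to0.\tag{6.13}$$

*Step 2: too many alternatives.* For arbitrarily large $L$, the set $\mathcal P'$ contains at least $L^{\omega'}$ points at mutual distances at least $L^{-1}\log^3L$. Consider the perturbations $\Delta_{n,p}$ for these $p$ and all $n\in\mathcal N_L$. There are at least $L^{1+\omega'-o(1)}$ of them.

Distinct sample sizes differ by a factor of at least $G$. For the same $n$ and distinct $p$, the logarithms of the scales differ by at least a constant times $\log^3L$, which exceeds $\log G$.

By (6.10) and (6.11), under $\theta_0+\Delta_{n,p}$ we have, with probability at least $3/4$,
$$|\hat T_n-T(\theta_0)|\ge\mu\lambda_1^r\rho_n(1,p)>n^{-r'}.$$
This holds for large $L$ uniformly in $p\in\mathcal P'$, because $\kappa(p)\ge T(g)>0$ and $r(p)\le r(p_+)$. Proposition 6.2, with $\lambda'/\sigma_0^2<z<1+\omega'$, now contradicts (6.13). □

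**PROOF OF THEOREM 3.4.**

*Step 1: the lower bound.* Suppose that an estimate satisfies (1.1) and attains a level $\lambda$ with $\lambda^r<2(\sigma_0^2/4)^r$. Choose $\lambda_1>\lambda$, $\lambda'<\sigma_0^2/4$ and $g$ so that $2T(g)(\lambda')^r>\kappa(p)\lambda_1^r$. With $\theta_0$ from Proposition 6.1, put
$$\theta=\theta_0+\sum_{n\in\mathcal N_L}\Delta_{n,p}.$$

Each $\theta-2\Delta_{n,p}$ is a chain, and so belongs to $\Theta(c,p)$. Under it, (1.1) places $\hat T_n$ within $O(n^{-r})=o(\rho_n(c,p))$ of $T(\theta)-2T(\Delta_{n,p})$ with probability at least $3/4$. On that event, $|\hat T_n-T(\theta)|>\lambda_1^r\rho_n(c,p)$ for large $L$.

There are $L^{1-o(1)}$ such alternatives, and $n\|2\Delta_{n,p}\|_2^2\le2(4\lambda')\log L$ with $4\lambda'<\sigma_0^2$. By Proposition 6.2, the probability in (6.10) is at least $3/4-o(1)$, a contradiction.

*Step 2: the upper bound.* Use the score version of $U_j$ with $\mathcal P=\{p\}$ and $K=K^p$. Let $\delta_j$ minimize $2c\beta(p)\delta^{p-m}+\nu_j\delta^{-m-d/2}$, and denote the two terms at the minimum by $2h_j$ and $s_j$.

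By (2.2), (2.3) and Proposition 4.2 with $z=\eta^2$, the interval with center $U_j(K,\delta_j)$ and half-width $(1+2\eta)h_j+\eta s_j$ contains $T(\theta)$ with probability tending to 1, uniformly over $\Theta(c,p)$.

For $n_j\le n<n_{j+1}$, project Chaudhuri's estimate onto this interval. His Theorem 3.4 gives (1.1) for his estimate under Condition 3.1 when $f$ is positive and Hölder continuous near $0$, which Condition 3.3 ensures. Projection does not increase the error when the interval contains $T(\theta)$. So the projected estimate satisfies (1.1).

By Proposition 4.2 with $z=1+\eta$, almost surely $|U_j(K,\delta_j)-T(\theta)|\le(1+2\eta)h_j+s_j$ for large $j$. The error of the projected estimate is then at most
$$(1+2\eta)(2h_j+s_j)=(1+2\eta)\kappa(p)(2c)^{1-2r}\nu_j^{2r},$$
by (2.1). Taking $\eta$ arbitrarily small completes the proof. □
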